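# Optimal Independence Testing for Cluster-correlated Data, One Observation per Cluster at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With cluster-correlated data, the hypothesis that two variables are independent constrains each observation separately and leaves the dependence within a cluster free. Keeping one observation from each cluster yields an i.i.d. sample, to which any test applies, but seems to waste the remaining data. We show that the loss can be recovered in full. A nearly harmonic mean of the p-values of all such subsamples is valid at every sample size, and it turns a Bahadur-optimal test for i.i.d. data into a Bahadur-optimal test for clustered data. This holds at every alternative, without smoothness or moment conditions. On finite alphabets we characterize the null hypotheses for which this reduction is lossless. We also find the exact limit on what large clusters can contribute. With $m$ clusters of any size, a level-$\alpha$ test has power at most $\alpha e^{mI_\infty}$, and the bound is sharp. Here $I_\infty$ is the max-information, which for Gaussian data is the sum of the Fisher $z$-transforms of the canonical correlations.

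## 1 Introduction

Many studies record a pair of variables $(X,Y)$ several times on each of $m$ independent units, such as the visits of a patient or the members of a family. The investigator wants to know whether $X$ and $Y$ are associated at a single visit, without modeling how the visits relate to one another. Often many pairs are screened, so each test is run at a very small level. The rate at which a valid p-value can decrease with $m$, known as its Bahadur slope, then governs the number of units needed.

Liu, Plantinga, Xiang and Wu [1] studied this problem with the Hilbert–Schmidt Independence Criterion (HSIC). They derived its limiting null distribution under arbitrary within-cluster dependence. In their simulations, the resulting test $\mathrm{HSIC}_{\mathrm{cl}}$ outperformed cluster-level analyses and tended to gain power as clusters grew. This raises a question: how much evidence against independence does a cluster contain, and must a test look at whole clusters to extract it?

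The crudest alternative is to analyze one observation per cluster and repeat. Within-cluster resampling [2] and multiple outputation [3] average the resulting estimates and calibrate them asymptotically. Guo and Shah [4] give an asymptotic calibration for aggregated randomized tests. Finite-sample guarantees are available by merging p-values or averaging e-values [5, 6, 7]. These rules guard against every dependence among the subsamples, so one would expect them to be conservative.

Optimal slopes have a separate literature. Relative entropy to the null bounds the slope [8], and likelihood ratio tests on finite alphabets and refining partitions are the classical way to attain the bound [9, 10]. Ram and Ramdas [11, 12] and Degenne and Serré [13] recently treated general composite nulls, for which the bound need not be attainable. Applied here, this theory regards an entire cluster as one data point. It does not evaluate the optimal slope or relate it to ordinary independence tests. For inference on a mean, Kojevnikov and Song [14] showed that one large cluster is insufficient, whereas two suffice if the cluster means are asymptotically normal. We make no such assumption.

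In this work, we prove that merging ordinary tests over one-per-cluster subsamples attains the best slope of any valid test. The merging rule is known. What is new, to our knowledge, is its optimality, which rests on an exact formula for the best slope. We characterize the null hypotheses for which this optimality holds and replace the enumeration of subsamples by concave maximization. We then determine the limiting power envelope for a fixed number of large clusters. It is governed by the max-information [15], the order-infinity member of a family studied by Lapidoth and Pfister [16] and Tomamichel and Hayashi [17].

Section 2 fixes the model, Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 General setting

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, $\mathcal Z=\mathcal X\times\mathcal Y$ and $[d]=\{1,\dots,d\}$. A cluster is a vector $\mathbf Z=(Z_1,\dots,Z_d)$ with $Z_j=(X_j,Y_j)$. Throughout, we use the model of [1].

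**Assumption 2.1.** *The clusters $\mathbf Z_i=(Z_{i1},\dots,Z_{id})$, $i=1,\dots,m$, are i.i.d. from a law $\mathbf P$ on $\mathcal Z^d$ whose $d$ marginals all equal one law $P$.*

Let $\mathcal Q$ be the set of product laws $Q_X\otimes Q_Y$. The null hypothesis $\mathcal N$ consists of all cluster laws whose common marginal lies in $\mathcal Q$. A p-value $p_m$ is *valid* if $\mathbf Q^m(p_m\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ and $\mathbf Q\in\mathcal N$. Levels of tests, which may be randomized, have the same finite-sample meaning.

This null does not make $(X_1,\dots,X_d)$ independent of $(Y_1,\dots,Y_d)$. For instance, it contains the law with $Y_j=SX_j$, where $S,X_1,\dots,X_d$ are independent fair signs. Permuting whole clusters therefore tests a narrower hypothesis.

We identify $\mathcal X$ and $\mathcal Y$ with Borel subsets of $\{0,1\}^{\mathbb N}$. A superscript $[k]$ on a measure means that each $x$ and $y$ is truncated to its first $k$ digits.

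### 2.2 Bahadur slopes

A sequence $p_m$ has *slope at least $c$* if $\Pr(p_m\le e^{-mc'})\to1$ for every $c'<c$. It has *slope at most $c$* if this probability tends to zero for every $c'>c$, and *slope $c$* if both hold. We omit Bahadur's factor of two.

Write $D$ for relative entropy and $I(P)=D(P\|P_X\otimes P_Y)$ for mutual information. By Lemma A.1, every valid sequence has slope at most

$$K(\mathbf P):=\inf_{\mathbf Q\in\mathcal N}D(\mathbf P\|\mathbf Q).$$

For $d=1$ this is $I(P)$.

## 3 Optimal tests for cluster-correlated data

### 3.1 Reduction to i.i.d. data

A *transversal* $\tau\in[d]^m$ picks one observation from each cluster. We keep its position as a label, which gives the sample $(\tau_i,X_{i\tau_i},Y_{i\tau_i})_{i\le m}$. If $\tau$ is drawn uniformly, this sample is i.i.d. from $U\otimes P$, where $U$ is uniform on $[d]$.

A *base test* is a sequence of p-values for $m$ i.i.d. triples $(J,X,Y)$ that is valid under every $U\otimes Q$ with $Q\in\mathcal Q$. Any valid i.i.d. independence test qualifies by ignoring the labels. A base test is *optimal* if, at every law $R$ of the triples, it has the largest possible slope

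$$\Delta(R):=\inf_{Q\in\mathcal Q}D(R\|U\otimes Q)=D(R\|U\otimes R_X\otimes R_Y).$$

Optimal base tests exist, as recalled after Lemma A.1.

Let $q_\tau$ be the base p-value of the transversal $\tau$. We merge these by

$$p_m=\min\{1,1/E_m\},\qquad E_m=\frac1{m\,d^m}\sum_{\tau\in[d]^m}q_\tau^{-(1-1/m)}. \tag{1}$$

This is an instance of the calibrate-and-average rule of [7], and is close to the harmonic mean p-value [5].

To describe its slope, consider an analyst who inspects a cluster before choosing which observation to keep. A *selection rule* $\kappa(j\mid\mathbf z)$ is a conditional law for the chosen position $J$. Under $\mathbf Z\sim\mathbf P$, let $R_\kappa$ be the law of $(J,X_J,Y_J)$, and define the cost

$$C(\kappa)=\mathbb E\log\{d\,\kappa(J\mid\mathbf Z)\}\in[0,\log d].$$

**Proposition 3.1.** *For every base test, the p-value (1) is valid. If $\kappa$ is a selection rule and the base test has slope at least $c$ at $R_\kappa$, then (1) has slope at least $c-C(\kappa)$ at $\mathbf P$.*

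The proof is in Appendix B. With the HSIC permutation test as base, (1) is an HSIC test that is valid in finite samples under the null of [1]. Our main result is that no valid test can outperform the best selection rule.

**Theorem 3.2.** *For every $d$ and every $\mathbf P$ satisfying Assumption 2.1,*

$$K(\mathbf P)=\sup_\kappa\{\Delta(R_\kappa)-C(\kappa)\}. \tag{2}$$

*Hence, for any optimal base test, (1) has the optimal slope $K(\mathbf P)$ simultaneously at all $\mathbf P$.*

*If $\mathbf P$ is exchangeable, the labels can be dropped. In that case*

$$K(\mathbf P)=\sup_\kappa\{I(X_J;Y_J)-C(\kappa)\}, \tag{3}$$

*and (1) has slope $K(\mathbf P)$ for any i.i.d. independence test whose slope is the mutual information at every law.*

The proof is in Appendix C. For a fixed marginal $Q$, we construct a least favorable cluster law and a selection rule from the same optimization problem. The main obstacle is that a single selection rule must work against all $Q\in\mathcal Q$, and $\mathcal Q$ is not convex. We overcome it by a minimax argument in the coordinates $\log Q$.

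The merging rule matters. A uniform transversal is an i.i.d. sample, so by Lemma A.1 the fraction of transversals with $q_\tau\le e^{-m(I(P)+\epsilon)}$ tends to zero in probability. The arithmetic mean and the median of the $q_\tau$ thus have slope at most $I(P)$, as if each cluster held one observation. The entire gain comes from a vanishing fraction of the transversals.

Optimality also depends on the null hypothesis, as the next result shows.

**Theorem 3.3.** *Let $\mathcal Z$ be finite, and replace $\mathcal Q$ by the closure of any nonempty set of strictly positive laws on $\mathcal Z$. Define $\mathcal N$, $K$ and base tests accordingly, with $\Delta(R)=\inf_{Q\in\mathcal Q}D(R\|U\otimes Q)$. Consider the condition*

$$\text{for all }Q_0,Q_1\in\mathcal Q\text{, some }Q\in\mathcal Q\text{ satisfies }Q\ge\sqrt{Q_0Q_1}\text{ pointwise.} \tag{G}$$

*(i) If (G) holds, then (2) holds, and (1) has slope $K(\mathbf P)$ for every optimal base test, every $d$ and every $\mathbf P$.*

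*(ii) If (G) fails, there are $P$, $d$ and $c<K(P^{\otimes d})$ with the following property. For any functions $e_m\ge0$ with mean at most one under every $(U\otimes Q)^m$, $Q\in\mathcal Q$, the p-value*

$$\min\Big\{1,\ d^m\Big/\sum_\tau e_m\big((\tau_i,Z_{i\tau_i})_{i\le m}\big)\Big\}$$

*has slope at most $c$ at $P^{\otimes d}$. This class includes (1). A valid test based on whole clusters has slope $K(P^{\otimes d})$.*

The proof is also in Appendix C. Condition (G) holds for convex hypotheses, by the arithmetic–geometric mean inequality. It holds for log-linear models, including conditional independence, because normalizing $\sqrt{Q_0Q_1}$ can only increase it. Section 4.3 gives a natural hypothesis for which it fails.

### 3.2 Computation

The sum in (1) has $d^m$ terms, but (2) suggests a direct statistic. For an $m\times d$ matrix $w$ whose rows are probability vectors, put $\widehat R_w=m^{-1}\sum_{i,j}w_{ij}\delta_{(j,Z_{ij})}$ and

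$$\widehat K_k=\max_w\Big\{\Delta\big(\widehat R_w^{[k]}\big)-\frac1m\sum_{i,j}w_{ij}\log(dw_{ij})\Big\}. \tag{4}$$

**Proposition 3.4.** *The objective in (4) is concave in its $md$ variables. The p-value*

$$\widetilde p_m=\min\Big\{1,\ \min_{1\le k\le\log_2(m+1)}2^k(m+1)^{d4^k}e^{-m\widehat K_k}\Big\}$$

*is valid and has slope $K(\mathbf P)$ at every $\mathbf P$. Moreover, if $\mathcal X=\mathcal Y=\{0,1\}^k$, every valid nonrandomized p-value that is symmetric in the clusters is at least $(m+1)^{-4^{kd}}e^{-m\widehat K_k}$ on every data set.*

The proof is in Appendix D. Stopping the optimization early only increases $\widetilde p_m$, so it preserves validity.

### 3.3 The value of large clusters

For a finite measure $\mu$ on $\mathcal Z$, let

$$W(\mu)=\inf\{c>0:\ \mu\le cQ\text{ for some }Q\in\mathcal Q\},$$

with $\inf\emptyset=\infty$. The max-information is $I_\infty(P)=\log W(P)$.

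**Theorem 3.5.** *Fix $m\ge1$ and $\alpha\in(0,1)$.*

*(i) For every $d$ and every $\mathbf P$ with marginal $P$, each level-$\alpha$ test has power at most $\alpha e^{mI_\infty(P)}$. Also $I(P)\le K(\mathbf P)\le I_\infty(P)$.*

*(ii) As $d\to\infty$, $K(P^{\otimes d})\to I_\infty(P)$, and the supremum of the power of level-$\alpha$ tests against $P^{\otimes d}$ tends to*

$$\min\{1,\ \alpha e^{mI_\infty(P)}\}.$$

*(iii) If $m\ge2$, one sequence of level-$\alpha$ tests, not depending on $P$, has power at least $\min\{1,\alpha e^{(m-1)I_\infty(P)}\}-o(1)$ against every $P^{\otimes d}$ as $d\to\infty$.*

*(iv) The factor $m-1$ cannot be increased. If $\mathcal X$ and $\mathcal Y$ have at least $r\ge2$ points, there are $r$ laws $P_s$ with $I_\infty(P_s)=\log r$ such that, for every $d$, each level-$\alpha$ test has power at most $\alpha r^{m-1}$ against some $P_s^{\otimes d}$.*

The proof is in Appendix E. In particular, enlarging the clusters can drive the power against $P^{\otimes d}$ to one if and only if $m\,I_\infty(P)\ge\log(1/\alpha)$. Not knowing $P$ costs at most one additional cluster.

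## 4 Examples

The calculations in this section are analytic. Propositions 4.1 and 4.2 are proved in Appendix F.

### 4.1 Binary data

**Proposition 4.1.** *Let $P$ be the law of two fair signs with correlation $\theta\in(0,1)$, and let $\bar S=d^{-1}\sum_jX_jY_j$. Then*

$$K(P^{\otimes d})=\max_{0\le\lambda<1}\mathbb E\log(1+\lambda\bar S),\qquad I_\infty(P)=\log(1+\theta).$$

For $\theta=1/2$, the optimal slopes are as follows.

| Cluster size $d$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| $K(P^{\otimes d})$ | 0.131 | 0.230 | 0.298 | 0.405 |

With an optimal base test, (1) attains these values, while the median p-value cannot exceed the first entry.

### 4.2 Gaussian data

**Proposition 4.2.** *If $(X,Y)$ is nonsingular Gaussian with nonzero canonical correlations $\rho_1,\dots,\rho_r$, then*

$$I_\infty(P)=\sum_{s=1}^r\operatorname{artanh}\rho_s.$$

For example, 80% power at level $5\times10^{-8}$ against a scalar correlation $\rho=0.1$ requires at least 166 clusters, however large they are.

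The bound also limits how far the approximation in [1] can be extrapolated. For scalar data and linear kernels, Proposition 3.4 of [1] reports the upper tail of $\chi^2_1$ at $(\sum_iv_i)^2/\sum_iv_i^2$, where $v_i=\sum_j(X_{ij}-\bar X)(Y_{ij}-\bar Y)$. Under Gaussian $P^{\otimes d}$, the law of large numbers shows that this reported value has slope

$$\frac{d\rho^2}{2(d\rho^2+1+\rho^2)}.$$

For $\rho=0.1$ and $d=100$ this exceeds $0.24$, whereas $I_\infty(P)<0.101$. By (6) below, there is a fixed null law under which $\mathrm{HSIC}_{\mathrm{cl}}$, run at nominal level $e^{-0.24m}$, rejects with probability at least $(1-o(1))e^{-0.101m}$. This does not conflict with the fixed-level theory of [1].

### 4.3 A hypothesis that requires whole clusters

For three signs $(X,V,Y)$, consider the mediation-type null "$X$ is independent of $V$, or $V$ is independent of $Y$." For $\theta\in(0,1)$, it contains $Q_0=(1+\theta xv)/8$ and $Q_1=(1+\theta vy)/8$.

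In both the $(X,V)$ and the $(V,Y)$ marginal of $\sqrt{Q_0Q_1}$, each diagonal cell has mass

$$\tfrac18\big(1+\theta+\sqrt{1-\theta^2}\big)>\tfrac14.$$

Under a product law, the product of the two diagonal masses is at most $1/16$. Thus (G) fails, and Theorem 3.3 shows that averaging over transversals is strictly suboptimal at some alternative.

## 5 Discussion

We have determined the largest rate at which evidence against independence can accumulate under arbitrary within-cluster dependence. It is attained by merging ordinary tests, each of which sees one observation per cluster. It lies between the mutual information and the max-information, and approaches the latter for large clusters of independent observations.

One limitation is that slope optimality concerns fixed alternatives and small levels. The factor $m$ in (1) and the polynomial factors in Proposition 3.4 can be costly in moderate samples. We make no claim about local power at conventional levels, where $\mathrm{HSIC}_{\mathrm{cl}}$ may well be preferable.

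Another limitation is that our optimality results assume equal cluster sizes. Validity does not need this. If the base test ignores the labels, averaging over all transversals is valid for independent clusters of any fixed sizes and differing laws, provided that all observations share one product marginal. The optimal slope under informative cluster sizes remains to be found.

## References

[1] H. Liu, A. M. Plantinga, Y. Xiang and M. C. Wu. A kernel-based test of independence for cluster-correlated data. *NeurIPS*, 2021.

[2] E. B. Hoffman, P. K. Sen and C. R. Weinberg. Within-cluster resampling. *Biometrika* 88, 2001.

[3] D. Follmann, M. Proschan and E. Leifer. Multiple outputation: inference for complex clustered data by averaging analyses from independent data. *Biometrics* 59, 2003.

[4] F. R. Guo and R. D. Shah. Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

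[5] D. J. Wilson. The harmonic mean p-value for combining dependent tests. *PNAS* 116, 2019.

[6] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika* 107, 2020.

[7] V. Vovk and R. Wang. E-values: calibration, combination and applications. *Ann. Statist.* 49, 2021.

[8] M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.* 41, 1970.

[9] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.

[10] G. Tusnády. On asymptotically optimal tests. *Ann. Statist.* 5, 1977.

[11] A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

[12] A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280.

[13] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

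[14] D. Kojevnikov and K. Song. Some impossibility results for inference with cluster dependence with large clusters. *J. Econometrics* 237, 2023.

[15] N. Ciganović, N. J. Beaudry and R. Renner. Smooth max-information as one-shot generalization for mutual information. arXiv:1308.5884.

[16] A. Lapidoth and C. Pfister. Two measures of dependence. arXiv:1607.02330.

[17] M. Tomamichel and M. Hayashi. Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. arXiv:1511.04874.

[18] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60, 2014.

[19] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.* 53, 2025.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

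[22] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory* 42, 1996.

[23] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.

# Appendix

## A Preliminary results

Relative entropy decreases under measurable maps, is jointly lower semicontinuous on finite alphabets, and satisfies $D(P^{[k]}\|Q^{[k]})\uparrow D(P\|Q)$ [18].

We also use the method of types [19, Chapter 11]. A sample of size $m$ from an alphabet of size $N$ has at most $(m+1)^N$ possible empirical laws. Under $Q^m$, each such law $\widehat P$ has probability between $(m+1)^{-N}e^{-mD(\widehat P\|Q)}$ and $e^{-mD(\widehat P\|Q)}$.

The first lemma is classical [8, 9].

**Lemma A.1.** *(i) A sequence of p-values valid under $Q^m$ has slope at most $D(P\|Q)$ under $P^m$.*

*(ii) Let $\mathcal C$ be a compact set of laws on $N$ points, and put $\delta(P)=\inf_{Q\in\mathcal C}D(P\|Q)$. Then $\min\{1,(m+1)^Ne^{-m\delta(\widehat P)}\}$ is valid for $\mathcal C$ and has slope $\delta(P)$ at every $P$.*

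*Proof.* (i) Assume $a=D(P\|Q)<\infty$, and let $L_m$ be the likelihood ratio. Then

$$P^m\big(p_m\le e^{-m(a+2\epsilon)}\big)\le P^m\big(L_m>e^{m(a+\epsilon)}\big)+e^{-m\epsilon},$$

which tends to zero by the law of large numbers.

(ii) The type bounds give $Q^m(\delta(\widehat P)\ge t)\le(m+1)^Ne^{-mt}$ for $Q\in\mathcal C$, which proves validity. Compactness makes $\delta$ lower semicontinuous, so the slope is at least $\delta(P)$. Part (i) gives the upper bound. ∎

Apply (ii) to the triples truncated at level $k$, and call the p-value $q^{(k)}$. By a union bound, $\min\{1,\inf_{k\ge1}2^kq^{(k)}\}$ is a base test. It is optimal because $\Delta(R^{[k]})\uparrow\Delta(R)$.

**Lemma A.2.** *$K(\mathbf P^{[k]})\uparrow K(\mathbf P)$ and $W(P^{[k]})\uparrow W(P)$.*

*Proof.* Truncation preserves product laws and equality of marginals. Both sequences are therefore nondecreasing and bounded by their claimed limits.

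Suppose $K(\mathbf P^{[k]})<c$ for all $k$. Choose null laws $\mathbf Q_k$ on the truncated alphabets with $D(\mathbf P^{[k]}\|\mathbf Q_k)<c$, and extend them to infinite digit sequences by appending zeros. By compactness, a subsequence converges weakly to some $\mathbf Q$. Probabilities of cylinder sets converge, so the marginals of $\mathbf Q$ all equal one product law. Data processing and lower semicontinuity give $D(\mathbf P^{[l]}\|\mathbf Q^{[l]})\le c$ for every $l$. Hence $D(\mathbf P\|\mathbf Q)\le c$.

Now send each digit sequence outside $\mathcal X$ to a fixed point of $\mathcal X$, and do likewise for $\mathcal Y$. Applied coordinatewise, this map fixes $\mathbf P$, carries $\mathbf Q$ into $\mathcal N$, and does not increase $D$. Thus $K(\mathbf P)\le c$.

Similarly, suppose $P^{[k]}\le cQ_k$ with product laws $Q_k$. A subsequential limit $Q$ is a product law, and $P\le cQ$ on finite unions of cylinders. The monotone class theorem extends this to Borel sets, and the same map gives $W(P)\le c$. ∎

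**Lemma A.3.** *Let $\mathcal Z$ and $\mathcal Q$ be as in Theorem 3.3, and let $M=d^{-1}\sum_j\delta_{Z_j}$.*

*(i) For every finite measure $\mu$ and every $\mathbf Q\in\mathcal N$, we have $W(\mu)\,\mathbf Q(M\ge\mu)\le1$.*

*(ii) $\liminf_{d\to\infty}K(P^{\otimes d})\ge\log W(P)$.*

*Proof.* The marginal of $\mathbf Q$ satisfies $Q=\mathbb E_{\mathbf Q}M\ge\mathbf Q(M\ge\mu)\,\mu$, which proves (i).

For (ii), let $A=\{M\ge(1-\epsilon)P\}$ and $a_d=P^{\otimes d}(A)$, so that $a_d\to1$. Let $h$ be binary entropy. For every $\mathbf Q\in\mathcal N$, data processing and (i) give

$$D(P^{\otimes d}\|\mathbf Q)\ge a_d\log\frac1{\mathbf Q(A)}-h(a_d)\ge a_d\log\{(1-\epsilon)W(P)\}-h(a_d).$$

Let $d\to\infty$ and then $\epsilon\to0$. ∎

## B Proof of Proposition 3.1

Under the null, $q_\tau$ is a valid p-value when $\tau$ is uniform and independent of the data. The function $t\mapsto m^{-1}t^{1/m-1}$ is nonincreasing and integrates to one on $[0,1]$. Hence $\mathbb EE_m\le1$, and Markov's inequality proves validity.

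For the slope, we may assume $c>0$. Given the data, draw $\tau^*$ from $\pi(\tau)=\prod_i\kappa(\tau_i\mid\mathbf Z_i)$. Unconditionally, the selected triples are i.i.d. from $R_\kappa$. Restrict the sum in (1) to $\pi(\tau)>0$ and apply Jensen's inequality:

$$
\begin{aligned}
\log(mE_m)&\ge\sum_\tau\pi(\tau)\log\frac{q_\tau^{-(1-1/m)}}{d^m\pi(\tau)}\\
&=\Big(1-\frac1m\Big)\mathbb E[-\log q_{\tau^*}\mid\text{data}]-\sum_{i,j}\kappa(j\mid\mathbf Z_i)\log\{d\kappa(j\mid\mathbf Z_i)\}.
\end{aligned}
$$

The last sum, divided by $m$, converges to $C(\kappa)$. For $0\le c'<c$, the conditional expectation is at least

$$mc'\Pr(q_{\tau^*}\le e^{-mc'}\mid\text{data}).$$

This conditional probability has mean tending to one, so it tends to one in probability. Thus $m^{-1}\log E_m\ge c'-C(\kappa)-o_P(1)$. ∎

## C Proofs of Theorems 3.2 and 3.3

Both proofs use the following lemma. Its first step adapts the optimality conditions for log-optimal portfolios [19, Chapter 16], which also underlie [20]. Its second step is analogous to the minimax exchange behind the variational formula in [16].

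**Lemma C.1.** *Let $\mathcal Z$ and $\mathcal Q$ be as in Theorem 3.3, and assume (G). For any law $\mathbf P$ on $\mathcal Z^d$, with or without equal marginals, the function $\Phi(\kappa)=\Delta(R_\kappa)-C(\kappa)$ is concave and $K(\mathbf P)\le\max_\kappa\Phi(\kappa)$.*

*Proof.* For $u\in\mathbb R^{\mathcal Z}$, define

$$
\begin{aligned}
F(\kappa,u)&=\mathbb E\log\frac{R_\kappa(J,Z_J)}{\kappa(J\mid\mathbf Z)}-\mathbb Eu(Z_J)\\
&=H(\mathbf Z\mid J,Z_J)-H(\mathbf Z)-\mathbb Eu(Z_J),
\end{aligned}\tag{5}
$$

where $H$ is Shannon entropy. The second line follows from the chain rule, since $(J,Z_J)$ is a function of $(J,\mathbf Z)$. Conditional entropy is concave in the joint law, so $F$ is continuous, concave in $\kappa$ and affine in $u$. For strictly positive $Q$,

$$F(\kappa,\log Q)=D(R_\kappa\|U\otimes Q)-C(\kappa).$$

**Step 1: a fixed marginal.** Fix a strictly positive $Q\in\mathcal Q$. For a law $b$ on $[d]\times\mathcal Z$, put

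$$g_b(\mathbf z)=\sum_j\frac{b(j,z_j)}{Q(z_j)}.$$

Choose $b$ maximizing $\mathbb E\log g_b(\mathbf Z)$, and write $g=g_b$. The maximum exists by upper semicontinuity and is finite, so $g>0$ on the support of $\mathbf P$. Differentiating toward the point mass at $(j,z)$ gives

$$\mathbb E\big[1\{Z_j=z\}/g(\mathbf Z)\big]\le Q(z).$$

Thus the measure $\mathbf Q'=\mathbf P/g$, taken as zero off the support of $\mathbf P$, has marginals $Q'_j\le Q$ and total mass $t\le1$. Set

$$\mathbf Q=\mathbf Q'+(1-t)\bigotimes_{j=1}^d\frac{Q-Q'_j}{1-t},$$

omitting the second term if $t=1$. Every marginal of $\mathbf Q$ equals $Q$. Therefore

$$K(\mathbf P)\le D(\mathbf P\|\mathbf Q)\le\mathbb E\log g(\mathbf Z).$$

On the support of $\mathbf P$, take $\kappa(j\mid\mathbf z)=b(j,z_j)/\{Q(z_j)g(\mathbf z)\}$. By (5),

$$F(\kappa,\log Q)=D(R_\kappa\|b)+\mathbb E\log g(\mathbf Z)\ge K(\mathbf P).$$

**Step 2: one rule for all marginals.** Let

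$$\mathcal D=\{u\in\mathbb R^{\mathcal Z}:\ e^u\le Q\text{ for some }Q\in\mathcal Q\}.$$

This set is nonempty, closed by compactness of $\mathcal Q$, and midpoint convex by (G). It is therefore convex. Since $F$ is nonincreasing in $u$, Step 1 gives $\max_\kappa F(\kappa,u)\ge K(\mathbf P)$ for all $u\in\mathcal D$.

Sion's theorem [21] exchanges supremum and infimum for a continuous concave–convex function on two convex sets, one of which is compact. The selection rules form a compact convex set, so

$$\max_\kappa\inf_{u\in\mathcal D}F(\kappa,u)=\inf_{u\in\mathcal D}\max_\kappa F(\kappa,u)\ge K(\mathbf P).$$

The inner infimum on the left may be restricted to $u=\log Q$ with $Q\in\mathcal Q$ strictly positive. Such laws are dense in $\mathcal Q$, so this infimum is $\Phi(\kappa)$. As an infimum of continuous concave functions, $\Phi$ is concave and attains its maximum. ∎

### C.1 Proof of Theorem 3.2

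Product laws on finite alphabets satisfy (G), since the geometric mean of two of them is a product measure of mass at most one. Apply Lemma C.1 to $\mathbf P^{[k]}$, and regard its maximizer $\kappa_k$ as a selection rule for the original data. Then

$$K(\mathbf P^{[k]})\le\Delta(R_{\kappa_k}^{[k]})-C(\kappa_k)\le\Delta(R_{\kappa_k})-C(\kappa_k).$$

By Lemma A.2, $K(\mathbf P)$ is at most the supremum in (2).

Conversely, for an optimal base test, Proposition 3.1 shows that (1) is valid and has slope at least this supremum. Lemma A.1 bounds its slope by $K(\mathbf P)$. This proves (2) and the optimality of (1).

Suppose now that $\mathbf P$ is exchangeable. Then $\Phi$ is unchanged when the positions are permuted in both arguments of a selection rule. By concavity, we may average $\kappa_k$ over all permutations. For the averaged rule, $\Pr(J=j,Z_J\in A)$ does not depend on $j$. Hence $J$ is uniform and independent of $Z_J$, and

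$$K(\mathbf P^{[k]})\le I(X_J;Y_J)-C(\kappa_k).$$

Together with Lemma A.2, (2) and the inequality $I(X_J;Y_J)\le\Delta(R_\kappa)$, this proves (3). Proposition 3.1 gives the last assertion. ∎

### C.2 Proof of Theorem 3.3

The proof of Proposition 3.1 applies to any $\mathcal Q$, and Lemma A.1(ii) supplies an optimal base test. Part (i) therefore follows from Lemmas C.1 and A.1(i), as above.

If (G) fails, it fails for some strictly positive pair $Q_0,Q_1$. Otherwise density and compactness would extend it to all pairs. Put

$$G=\sqrt{Q_0Q_1},\qquad \gamma=\sum_zG(z),\qquad P=G/\gamma,\qquad c=-\log\gamma.$$

No member of the compact set $\mathcal Q$ dominates $G$, so $W(G)>1$ and $\log W(P)>c$. By Lemma A.3, $K(P^{\otimes d})>c$ for large $d$. Lemma A.1(ii), applied on $\mathcal Z^d$, provides a valid test with this slope.

On the other hand, the Cauchy–Schwarz inequality gives

$$\mathbb E_{(U\otimes P)^m}e_m\le\gamma^{-m}\big\{\mathbb E_{(U\otimes Q_0)^m}e_m\cdot\mathbb E_{(U\otimes Q_1)^m}e_m\big\}^{1/2}\le e^{mc}.$$

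The left side is the expectation of the average of $e_m$ over all transversals. By Markov's inequality, the resulting p-value has slope at most $c$. ∎

## D Proof of Proposition 3.4

Fix $k$ and work with truncated observations. Let $A$ be uniform on $\{1,\dots,m\}$, and draw $J$ from row $A$ of $w$. As in (5), the objective equals

$$H(A\mid J,Z_{AJ})-\log m+H(X_{AJ})+H(Y_{AJ}),$$

which is concave in $w$.

For validity we use a counting argument from the theory of universal portfolios [22]. Under a null law with truncated marginal $Q$, we have $Q(Z_{ij})>0$ almost surely. With $b=\widehat R_w$, the objective times $m$ is at most

$$\sum_{i,j}w_{ij}\log\frac{b(j,Z_{ij})}{Q(Z_{ij})w_{ij}}\le\sum_i\log\sum_j\frac{b(j,Z_{ij})}{Q(Z_{ij})}.$$

Exponentiating and expanding the product gives

$$e^{m\widehat K_k}\le\sum_\tau\frac{\sup_b\prod_ib(\tau_i,Z_{i\tau_i})}{\prod_iQ(Z_{i\tau_i})}.$$

For each fixed $\tau$, the selected observations have law $Q^m$. The expectation of the right side is thus at most $\sum_s\sup_bb^m(s)$, summed over all words $s$ of length $m$ on $d4^k$ letters. Each type class contributes at most one, so

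$$\mathbb Ee^{m\widehat K_k}\le(m+1)^{d4^k}.$$

Markov's inequality and a union bound over $k$ prove validity.

For the slope, substitute $w_{ij}=\kappa(j\mid\mathbf Z_i)$ in (4). The law of large numbers gives $\liminf_m\widehat K_k\ge\Delta(R_\kappa^{[k]})-C(\kappa)$ almost surely. By (2), the supremum of the right side over $k$ and $\kappa$ is $K(\mathbf P)$. Lemma A.1 gives the matching upper bound.

Finally, let $\widehat{\mathbf P}$ be the empirical law of the clusters. A symmetric p-value is constant on the type class of $\widehat{\mathbf P}$. If it is valid, its value is at least the probability of that class under every $\mathbf Q\in\mathcal N$, hence at least $(m+1)^{-4^{kd}}e^{-mK(\widehat{\mathbf P})}$. Lemma C.1, applied to $\widehat{\mathbf P}$, gives $K(\widehat{\mathbf P})\le\widehat K_k$. ∎

## E Proof of Theorem 3.5

**(i)** We use a mixture, in the spirit of Bahadur and Savage [23]. Suppose $P\le cQ$ with $Q\in\mathcal Q$ and $c>1$. Then $P'=(cQ-P)/(c-1)$ is a probability measure, and

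$$\mathbf Q=c^{-1}\mathbf P+(1-c^{-1})(P')^{\otimes d}\in\mathcal N,\qquad\mathbf P^m\le c^m\mathbf Q^m. \tag{6}$$

The power is therefore at most $\alpha c^m$, and $K(\mathbf P)\le\log c$. Let $c\downarrow W(P)$. Projecting onto the first observation shows that $K(\mathbf P)\ge I(P)$.

**(ii)** Convergence of $K(P^{\otimes d})$ follows from (i) and Lemmas A.2 and A.3.

For the power, let $M_i$ be the empirical law of cluster $i$, and put $\mu=(1-\epsilon)P^{[k]}$. Reject with probability $\min\{1,\alpha W(\mu)^m\}$ if $M_i^{[k]}\ge\mu$ for every $i$, and accept otherwise. By Lemma A.3(i), this test has level $\alpha$. As $d\to\infty$, its power tends to

$$\min\{1,\alpha(1-\epsilon)^mW(P^{[k]})^m\}.$$

Let $\epsilon\to0$ and $k\to\infty$, and use Lemma A.2. Part (i) gives the matching upper bound.

**(iii)** Let $k$ be the largest integer with $4^k\le d^{1/4}$, and put $\eta=d^{-1/3}$. Define $\mu=(M_1^{[k]}-2\eta)_+$ cell by cell. Reject with probability $\min\{1,\alpha W(\mu)^{m-1}\}$ if $M_i^{[k]}\ge\mu$ for $i=2,\dots,m$, and accept otherwise. Conditioning on the first cluster and applying Lemma A.3(i) shows that the level is at most $\alpha$.

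Under $P^{\otimes d}$, Hoeffding's inequality shows that every cell of every $M_i^{[k]}$ is within $\eta$ of its mean with probability at least $1-2md^{1/4}e^{-2d^{1/3}}$. On this event,

$$P^{[k]}-3\eta\le\mu\le M_i^{[k]}\quad\text{for all }i.$$

Fix $l$ and $\epsilon$. Summing over cells gives $\mu^{[l]}\ge(P^{[l]}-3d^{-1/12})_+\ge(1-\epsilon)P^{[l]}$ for large $d$. Hence $W(\mu)\ge(1-\epsilon)W(P^{[l]})$. Let $\epsilon\to0$ and $l\to\infty$.

**(iv)** For $s\in\mathbb Z_r$, let $P_s$ be the law of $(X,X+s)$ with $X$ uniform on $\mathbb Z_r$. Uniform marginals give $W(P_s)\le r$. If $P_s\le cQ_X\otimes Q_Y$, then

$$\sqrt r=\sum_x\sqrt{P_s(x,x+s)}\le\sqrt c\sum_x\sqrt{Q_X(x)Q_Y(x+s)}\le\sqrt c. \tag{7}$$

Thus $W(P_s)=r$. The mixture $\mathbf Q=r^{-1}\sum_sP_s^{\otimes d}$ belongs to $\mathcal N$, and $\mathbf Q^m\ge r^{-m}\sum_s(P_s^{\otimes d})^m$. The $r$ powers therefore sum to at most $\alpha r^m$, so one of them is at most $\alpha r^{m-1}$. ∎

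## F Proofs for the examples

### F.1 Proof of Proposition 4.1

Write $S_j=X_jY_j$. The concave function $\lambda\mapsto\mathbb E\log(1+\lambda\bar S)$ has positive derivative at zero and tends to $-\infty$ at one. At its maximizer,

$$\mathbb E\frac{\bar S}{1+\lambda\bar S}=0,\qquad\text{hence}\qquad\mathbb E\frac1{1+\lambda\bar S}=1.$$

Under the probability law $\mathbf Q=P^{\otimes d}/(1+\lambda\bar S)$, each $S_j$ is fair by exchangeability. The $X_j$ remain fair and independent of the $S_j$. Thus $\mathbf Q\in\mathcal N$ and $K\le\mathbb E\log(1+\lambda\bar S)$.

For the reverse inequality, take $\kappa(j\mid\mathbf Z)=(1+\lambda S_j)/\{d(1+\lambda\bar S)\}$. Then $X_J$ is fair and independent of $S_J$. So $I(X_J;Y_J)$ is the relative entropy of $S_J$ from a fair sign, which is at least $\mathbb E\log(1+\lambda S_J)$. Subtracting $C(\kappa)$ and using (3) gives $K\ge\mathbb E\log(1+\lambda\bar S)$.

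Uniform marginals give $W(P)\le1+\theta$. The argument in (7), applied to the two diagonal cells, gives equality. ∎

### F.2 Proof of Proposition 4.2

Invertible affine maps of $X$ and of $Y$ preserve $W$, so we work in canonical coordinates. Let $\varphi$ be the $N(0,1+\rho)$ density, and let $p_\rho$ be the standard bivariate normal density with correlation $\rho>0$. Then

$$\frac{p_\rho(x,y)}{\varphi(x)\varphi(y)}=\sqrt{\frac{1+\rho}{1-\rho}}\exp\Big\{-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big\}\le e^{\operatorname{artanh}\rho}.$$

Multiplying over the canonical pairs proves the upper bound, since the remaining independent coordinates contribute a factor of one.

For the lower bound, project onto the $r$ canonical pairs, whose joint density we call $p$. Suppose $P\le cQ_X\otimes Q_Y$, and partition $\mathbb R^r$ into cubes $B$ of equal side. By the Cauchy–Schwarz inequality,

$$\sum_B\sqrt{P(B\times B)}\le\sqrt c\sum_B\sqrt{Q_X(B)Q_Y(B)}\le\sqrt c.$$

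Let the side tend to zero. Continuity of $p$ and Fatou's lemma give

$$c\ge\Big(\int_{\mathbb R^r}\sqrt{p(x,x)}\,dx\Big)^2=\prod_{s=1}^r\sqrt{\frac{1+\rho_s}{1-\rho_s}}.$$

Taking logarithms completes the proof. ∎
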